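# Conformal Wasserstein Coverage from Two Binomial Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein ball around a learned conditional distribution can be calibrated from empirical Sinkhorn divergences. Zhang et al. (2026) proved that, after two explicit corrections to its radius, the ball contains the true conditional distribution with a prescribed marginal probability. Their proof bounds the mean of the empirical transport cost and then controls its fluctuations with McDiarmid's inequality. We give an elementary proof that studies neither. We condition on the score being small, average the resulting transport plans, and repair the marginals of the average. The cost of the repair is governed by two binomial counts. One argument covers the Wasserstein-1 and squared Wasserstein-2 theorems with their original hypotheses and constants, without transport duality or martingales. It also gives a slightly higher coverage level and extends to unbounded supports.

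## 1 Introduction

When a decision is optimized against a learned distribution, errors in that distribution carry over to the decision. Distributionally robust optimization guards against them by taking the worst case over an ambiguity set. The resulting value bounds the true expected loss whenever the set contains the true distribution, so the central statistical question is how large the set must be.

Zhang et al. (2026) answer this question for decision-focused learning with several observed outcomes per feature. Their radius is a conformal quantile of empirical Sinkhorn divergences, plus one correction for entropic regularization and one for sampling. Their main result (Theorems 3.1 and 3.2 there) is that this radius gives marginal coverage of the true conditional law. The difficulty lies in the sampling correction. The scores involve only empirical measures, which can be far from the population laws in high dimension, yet the correction depends only on the sample sizes, the support diameters, and the confidence level.

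We obtain this correction from the definition of the Wasserstein distance, by exhibiting a coupling. If the score is small with appreciable probability, then the empirical transport plans on that event can be averaged into one cheap plan. Its marginals are nearly correct, and it remains only to redraw a small part of each.

Our contributions are as follows:

(i) **A coupling bound.** We construct a cheap coupling of the population laws from the event that the empirical score is small. The only probabilistic estimates are Jensen's inequality and a bound on the exponential moment of one coin flip, which we prove (Section 3.1).

(ii) **One proof of both coverage theorems.** The coupling bound and a count of ranks give the theorems for $W_1$ and $W_2^2$ together (Section 3.2). The decision guarantee follows (Section 4).

(iii) **Unbounded supports.** The averaged plan also yields the extensions under transport-entropy inequalities, with a weaker hypothesis for $W_1$ and a smaller radius for $W_2^2$ (Section 3.3).

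Appendices A and B contain the entire proof of the main theorem.

### 1.1 Related Work

**Deviations of empirical transport costs.** The only earlier proof of the coverage theorem that we know is that of Zhang et al. (2026, Appendices D–G). It first shows that the empirical cost is biased upward, by duality for $W_1$ and by joint convexity for $W_2^2$. It then verifies bounded differences for each cost and applies the martingale inequality of McDiarmid (1989), as Weed & Bach (2019) do in the one-sample problem. Another standard device bounds the empirical cost below by sample averages of optimal dual potentials (see Staudt & Hundrieser, 2023, Section 4.1). Combined with the inequality of Hoeffding (1963), it would avoid martingales, but it rests on strong Kantorovich duality. Our proof needs neither tool. We keep, and reprove, the diagonal-coupling bound of Zhang et al. for the entropic correction.

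**Conditioning and coupling.** Averaging an empirical measure conditionally on an event is the idea behind the nonasymptotic Sanov bound of Csiszár (1984); see also Balsubramani (2020). Deriving concentration by coupling a conditioned law to the original one is due to Marton (1986). Our repair step is the classical maximal coupling (Lindvall, 1992), and the coin-flip bound is the Bernoulli case of Hoeffding's lemma. Our contribution is to combine these ideas for the coverage theorem. Because we average the transport plan itself, we need to repair only one pair of points and never the whole sample.

**Conformal coverage of unobserved distributions.** The rank count is the usual one in conformal prediction (Vovk et al., 2005). Javanmardi et al. (2024) transfer coverage from noisy label distributions to true ones under an assumed bound on the score error. Zheng et al. (2026) use Markov's inequality to show that a latent law rarely gives little mass to a conformal set. The last step of our proof is an instance of their argument. In their terms, our coupling bound shows that the accepted laws lie in an explicit Wasserstein ball.

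## 2 Problem Statement

Let $P_\star(\cdot\mid x)$ be the true conditional law of an outcome in $\mathbb R^{n_c}$, and let $P_\theta(\cdot\mid x)$ be a fixed predictor. Both have finite second moments. We consider $n+1$ i.i.d. data points, of which the first $n=N_{\rm cal}$ are used for calibration and the last is the test point.

Point $i$ consists of a feature $x_i$ and of $S+M$ samples that are independent given $x_i$:

$$c_i^1,\dots,c_i^S\sim P_{\star,i}:=P_\star(\cdot\mid x_i),\qquad \tilde c_i^1,\dots,\tilde c_i^M\sim P_{\theta,i}:=P_\theta(\cdot\mid x_i).$$

We write $\widehat P_{\star,i}$ and $\widehat P_{\theta,i}$ for the two empirical measures. The samples at the test point need not be observed.

Fix $p\in\{1,2\}$ and $\epsilon>0$. With $\Pi(P,Q)$ the set of couplings of $P$ and $Q$, put

$$\mathrm{OT}^p_\epsilon(P,Q):=\inf_{\pi\in\Pi(P,Q)}\Big\{\int\|u-v\|_2^p\,d\pi+\epsilon\,D_{\rm KL}(\pi\,\|\,P\otimes Q)\Big\}.$$

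The same infimum without the entropy term is $W_p^p(P,Q)$. The score of point $i$ is the Sinkhorn divergence (Genevay et al., 2018)

$$s_i:=\mathrm{OT}^p_\epsilon(\widehat P_{\star,i},\widehat P_{\theta,i})-\tfrac12\mathrm{OT}^p_\epsilon(\widehat P_{\star,i},\widehat P_{\star,i})-\tfrac12\mathrm{OT}^p_\epsilon(\widehat P_{\theta,i},\widehat P_{\theta,i}).\tag{1}$$

The sorted calibration scores are $s_{(1)}\le\dots\le s_{(n)}$, and $s_{(n+1)}:=+\infty$.

**Assumption 2.1.** For every $x$, the supports of $P_\star(\cdot\mid x)$ and $P_\theta(\cdot\mid x)$ have diameters at most $D$ and $\widehat D$, respectively. If $p=2$, their union has diameter at most $D_{\rm uni}$.

Set $\Lambda_1:=1$ and $\Lambda_2:=2D_{\rm uni}$. The two corrections are

$$\kappa:=\frac\epsilon2\log(SM),\qquad r^{(p)}_{S,M}(q):=\Lambda_p\sqrt{\frac{\log(1/q)}{2}\Big(\frac{D^2}{S}+\frac{\widehat D^2}{M}\Big)},\quad q\in(0,1].\tag{2}$$

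## 3 Conformal Calibration by Coupling

### 3.1 Coupling bound for $W_p^p$

We first work at one feature, where the only randomness is in the $S+M$ samples.

**Proposition 3.1** (Coupling bound). *Under Assumption 2.1, fix $x$ and write $P=P_\star(\cdot\mid x)$ and $Q=P_\theta(\cdot\mid x)$. Let $s$ be the score (1) at this feature. If $t\in\mathbb R$ and $q:=\mathbb P(s\le t)>0$, then*

$$W_p^p(P,Q)\le t+\kappa+r^{(p)}_{S,M}(q).\tag{3}$$

Appendix A gives the proof. The term $t+\kappa$ pays for the empirical plans averaged over the event $\{s\le t\}$. This average has excess mass on some set $A$ in its first marginal and on some set $B$ in its second. Removing the excess costs an amount determined by how much the conditioning raises the numbers of samples in $A$ and $B$. These two counts are binomial in any dimension, and they account for the last term in (3).

### 3.2 Coverage guarantee with $W_1$ and $W_2^2$

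The cases $p=1$ and $p=2$ of the next statement contain Theorems 3.1 and 3.2 of Zhang et al. (2026), which assert the level $1-\tau$.

**Theorem 3.1** (Marginal coverage). *Under Assumption 2.1, let $0<\eta<\tau<1$ and set*

$$k:=\lceil(n+1)(1-\tau+\eta)\rceil,\qquad \rho_\theta:=s_{(k)}+\kappa+r^{(p)}_{S,M}(\eta).$$

*Then*

$$\mathbb P\big(W_p^p(P_{\star,n+1},P_{\theta,n+1})\le\rho_\theta\big)\ \ge\ \frac{1-\tau}{1-\eta}\ \ge\ 1-\tau.\tag{4}$$

Appendix B gives the proof.

*Remark 3.1* (A smaller radius). The proof applies to any $k\in\{1,\dots,n+1\}$ and $\eta\in(0,1)$, and bounds the miscoverage by $\frac{n+1-k}{(n+1)(1-\eta)}$. Hence $k=\lceil(n+1)(1-\tau+\tau\eta)\rceil$ already gives coverage $1-\tau$. For example, with $\tau=0.1$ and quantile level $0.95$, one may take $\eta=1/2$ in place of $\eta=0.05$. This divides the sampling correction by $\sqrt{\log 20/\log 2}>2$.

*Remark 3.2* (Tail form). Proposition 3.1 gives $\mathbb P(s\le t)<\eta$ for every $t<W_p^p(P,Q)-\kappa-r^{(p)}_{S,M}(\eta)$. Letting $t$ increase to this value yields

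$$\mathbb P\big(W_p^p(P,Q)>s+\kappa+r^{(p)}_{S,M}(\eta)\big)\le\eta.$$

This recovers Propositions 3.1 and G.1 of Zhang et al. (2026), which they also use for temporally dependent data. Together with the rank bound (10) and a union bound, it gives coverage $1-\tau$ when the data points are only exchangeable, each with the law described in Section 2.

### 3.3 Extension to unbounded supports

A law $\mu$ satisfies the transport-entropy inequality $T_p(\nu^2)$ if $W_p(\gamma,\mu)\le\nu\sqrt{2D_{\rm KL}(\gamma\|\mu)}$ for all probability measures $\gamma\ll\mu$.

**Theorem 3.2** (Marginal coverage without bounded support). *In place of Assumption 2.1, suppose that for every $x$ the laws $P_\star(\cdot\mid x)$ and $P_\theta(\cdot\mid x)$ satisfy $T_p(\nu_P^2)$ and $T_p(\nu_\theta^2)$, respectively. Put $\omega:=\nu_P^2/S+\nu_\theta^2/M$. Then (4) holds, for the same $\eta$, $\tau$ and $k$, with*

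$$\rho_\theta:=\Big((s_{(k)}+\kappa)^{1/p}+\sqrt{2\omega\log(1/\eta)}\Big)^p.$$

Appendix C gives the proof. For $p=1$, this is the radius of Zhang et al. (2026, Appendix E.2), obtained under $T_1$ where they assume the stronger $T_2$. For $p=2$, it is smaller by $\omega$ than the radius in their Appendix G.2. Their proofs tensorize $T_2$ and invoke concentration for Lipschitz functions. Neither step is needed here.

## 4 Guarantee for Robust Decisions

Let $f(x,z,c)$ be a task loss with at most linear growth in $c$, such as a maximum of finitely many functions affine in $c$. Let $\mathcal U_\theta(x)$ consist of the laws $Q$ with finite second moment and $W_p^p(Q,P_\theta(\cdot\mid x))\le\rho_\theta$. Suppose that $z_\theta^*(x)$ minimizes $\sup_{Q\in\mathcal U_\theta(x)}\mathbb E_{c\sim Q}f(x,z,c)$ over a feasible set $\mathcal Z(x)$.

**Corollary 4.1** (Decision guarantee; Zhang et al., 2026, Theorem 4.1). *In the setting of Theorem 3.1 or 3.2, with probability at least $1-\tau$ the test feature $x=x_{n+1}$ satisfies*

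$$\mathbb E_{c\sim P_\star(\cdot\mid x)}f(x,z^*_\theta(x),c)\le\min_{z\in\mathcal Z(x)}\ \sup_{Q\in\mathcal U_\theta(x)}\mathbb E_{c\sim Q}f(x,z,c).$$

*Proof.* On the event in (4), the supremum at $z=z_\theta^*(x)$ includes $Q=P_\star(\cdot\mid x)$. □

## 5 Conclusion

Coverage asks for an upper bound on a population transport cost, and one coupling is enough to supply it. Averaging empirical plans is the usual reason why transport costs are convex. Taking that average conditionally on a small score makes a separate concentration theorem for the optimal cost unnecessary, and leaves only two binomial counts to estimate. The exponent $p$ matters only through how much the ground cost can change when one endpoint moves, which is why a single proof serves both distances.

## A Proof of the Coupling Bound

*Proof of Proposition 3.1.* Let $\widehat P$ and $\widehat Q$ be the two empirical measures, and let $E:=\{s\le t\}$, so that $\mathbb P(E)=q$.

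**Step 1: average the cheap plans.** The diagonal coupling of $\widehat P$ with itself has no transport cost. Its density with respect to $\widehat P\otimes\widehat P$ is at most $S$, because every atom has mass at least $1/S$. Hence $\mathrm{OT}^p_\epsilon(\widehat P,\widehat P)\le\epsilon\log S$, and likewise $\mathrm{OT}^p_\epsilon(\widehat Q,\widehat Q)\le\epsilon\log M$. Since $D_{\rm KL}\ge0$, definition (1) gives

$$W_p^p(\widehat P,\widehat Q)\le\mathrm{OT}^p_\epsilon(\widehat P,\widehat Q)\le s+\kappa.\tag{5}$$

Draw the samples conditionally on $E$, and then draw a pair $(U,V)$ from an optimal plan for $W_p^p(\widehat P,\widehat Q)$. (For a measurable choice, represent plans by nonnegative $S\times M$ matrices with row sums $1/S$ and column sums $1/M$. List the vertices of this fixed polytope and take the first optimal one.) By construction and (5),

$$U\sim P':=\mathbb E[\widehat P\mid E],\qquad V\sim Q':=\mathbb E[\widehat Q\mid E],\qquad \mathbb E\|U-V\|_2^p\le t+\kappa.\tag{6}$$

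Since $\mathbb E\widehat P=P$, we have $P'\le P/q$, and likewise $Q'\le Q/q$. So the densities $\varphi:=dP'/dP$ and $\psi:=dQ'/dQ$ exist and are bounded.

**Step 2: repair the marginals.** Let $A:=\{\varphi>1\}$ and

$$\delta:=P'(A)-P(A)=\int(\varphi-1)_+\,dP=\int(1-\varphi)_+\,dP.$$

Keep $U$ with probability $\min\{1,1/\varphi(U)\}$, and otherwise redraw it from the law $(1-\varphi)_+P/\delta$. A redraw has probability $\delta$, so none occurs if $\delta=0$. The resulting point has law

$$\min\{\varphi,1\}\,P+(1-\varphi)_+\,P=P.$$

Treat $V$ in the same way, with $B:=\{\psi>1\}$. The repaired pair is a coupling of $P$ and $Q$.

Moving $u$ within the support of $P$ changes $\|u-v\|_2$ by at most $D$. For $v$ in the support of $Q$, it therefore changes $\|u-v\|_2^p$ by at most $a:=\Lambda_pD$; for $p=2$, factor the difference of squares. Similarly, moving $v$ changes the cost by at most $b:=\Lambda_p\widehat D$. Adding the expected cost of the two redraws to (6), we obtain

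$$W_p^p(P,Q)\le t+\kappa+a\big(P'(A)-P(A)\big)+b\big(Q'(B)-Q(B)\big)=t+\kappa+\mathbb E[Z\mid E],\tag{7}$$

where

$$Z:=a\big(\widehat P(A)-P(A)\big)+b\big(\widehat Q(B)-Q(B)\big).$$

**Step 3: bound the two counts.** The sets $A$ and $B$ are not random, since they are defined from the fixed measures $P,P',Q,Q'$. Under the original, unconditioned law, $S\widehat P(A)$ and $M\widehat Q(B)$ are therefore independent binomial variables.

For a Bernoulli variable $\xi$ of mean $m$, the function $y\mapsto\log\mathbb E e^{y(\xi-m)}$ and its derivative vanish at $0$. Its second derivative is $w(1-w)\le\frac14$, where $w=me^y/(1-m+me^y)$. The function is thus at most $y^2/8$. Multiplying over the $S+M$ independent indicators gives, for $\lambda>0$,

$$\mathbb E e^{\lambda Z}\le e^{\lambda^2\sigma^2/8},\qquad \sigma^2:=\frac{a^2}{S}+\frac{b^2}{M}.\tag{8}$$

By Jensen's inequality, $e^{\lambda\mathbb E[Z\mid E]}\le\mathbb E[e^{\lambda Z}\mid E]\le q^{-1}\,\mathbb E e^{\lambda Z}$. Taking logarithms and using (8),

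$$\mathbb E[Z\mid E]\le\inf_{\lambda>0}\Big\{\frac{\lambda\sigma^2}{8}+\frac{\log(1/q)}{\lambda}\Big\}=\sigma\sqrt{\frac{\log(1/q)}{2}}=r^{(p)}_{S,M}(q).\tag{9}$$

Substituting (9) into (7) proves (3). □

## B Proof of the Marginal Coverage Guarantee

*Proof of Theorem 3.1.* If $k=n+1$, the radius is infinite and there is nothing to prove. Assume $k\le n$.

**Counting ranks.** Call an index $i\le n+1$ *high* if at least $k$ of the scores $s_1,\dots,s_{n+1}$ are strictly below $s_i$. The first $k$ indices in any increasing ordering of the scores are not high, even if there are ties. By symmetry, all indices are equally likely to be high. The index $n+1$ is high exactly when $s_{n+1}>s_{(k)}$, so

$$\mathbb P(s_{n+1}>s_{(k)})\le\frac{n+1-k}{n+1}\le\tau-\eta.\tag{10}$$

**Applying the coupling bound.** Let $F:=\{W_p^p(P_{\star,n+1},P_{\theta,n+1})>\rho_\theta\}$. Condition on the calibration points and on $x_{n+1}$. This fixes $s_{(k)}$ and decides whether $F$ occurs, while the test samples remain independent with laws $P_{\star,n+1}$ and $P_{\theta,n+1}$.

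Let $q$ be the conditional probability that $s_{n+1}\le s_{(k)}$. If $q\ge\eta$, then Proposition 3.1 with $t=s_{(k)}$ excludes $F$, because $r^{(p)}_{S,M}$ is nonincreasing. Thus $1-q>1-\eta$ on $F$, and

$$(1-\eta)\,\mathbb P(F)\le\mathbb E[1-q]=\mathbb P(s_{n+1}>s_{(k)})\le\tau-\eta.$$

Hence $1-\mathbb P(F)\ge(1-\tau)/(1-\eta)$, which is (4). □

## C Proof of the Extension to Unbounded Supports

*Proof of Theorem 3.2.* Fix a feature and a real $t$ with $q=\mathbb P(s\le t)>0$. Step 1 of Appendix A does not use bounded supports, and we keep its notation. In particular, (5) shows that $s+\kappa\ge0$, so the radius is well defined.

**Entropy of the averaged marginals.** We prove the two-sample form of the inequality of Csiszár (1984). The variable $L:=\prod_{j\le S}\varphi(c^j)\prod_{j\le M}\psi(\tilde c^j)$ has mean $1$. It is almost surely positive on $E$, since $P'(\varphi=0)=Q'(\psi=0)=0$. As the densities are bounded, $\log\varphi$ and $\log\psi$ are integrable under $P'$ and $Q'$, respectively. The definitions of $P'$ and $Q'$ and Jensen's inequality give

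$$S\,D_{\rm KL}(P'\|P)+M\,D_{\rm KL}(Q'\|Q)=\mathbb E[\log L\mid E]\le\log\mathbb E[L\mid E]\le\log(1/q).\tag{11}$$

**Conclusion.** We use the triangle inequality for $W_p$ (Villani, 2009, Chapter 6), then (6) and the hypothesis, and finally Cauchy–Schwarz with (11):

$$\begin{aligned}
W_p(P,Q)&\le W_p(P',Q')+W_p(P',P)+W_p(Q',Q)\\
&\le(t+\kappa)^{1/p}+\nu_P\sqrt{2D_{\rm KL}(P'\|P)}+\nu_\theta\sqrt{2D_{\rm KL}(Q'\|Q)}\\
&\le(t+\kappa)^{1/p}+\sqrt{2\omega\log(1/q)}.
\end{aligned}$$

The last expression is nonincreasing in $q$. The argument of Appendix B, with the $p$-th power of this bound in place of (3), proves the theorem. □
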